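\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\inn}{\operatorname{int}}

\begin{document}

\title{Rigidity of Invariance Pressure on Hyperbolic Control Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle


\textbf{Abstract: }This paper shows that the invariance pressure, as a function of the potential, can determine a nonlinear control system. We compare control-affine systems with a common compact convex control range on uniformly hyperbolic control sets with positive invariance entropy. The potentials depend on the control and on three of its moving averages. For an open and dense set of smooth systems, every such system of at most the same dimension with the same pressure arises by a change of state coordinates on the control set. Among analytic systems, the same holds whenever the Lie algebra is primitive and infinite-dimensional, except for totally unstable systems of constant divergence. For generic analytic systems with $d$ states and at least $d^{2}+d-1$ inputs, potentials on the control range suffice.

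\textbf{AMS subject classification. 93C15, 93B17, 37C15, 37B40}

\section{Introduction}

Invariance entropy measures the data rate needed to keep a control system in a given set, see Kawan \cite{Kawan13}. Colonius, Cossich and Santana \cite{CSC19,CCS18} weighted the controls by a potential $f$ and obtained a functional $f\mapsto P_{inv}(f)$, the invariance pressure. In \cite{CCS20} they proved upper and lower bounds for it and deduced that on the control set of a hyperbolic linear system
\begin{equation}
P_{inv}(f)=h_{inv}+\min f. \label{linear}
\end{equation}
Thus for linear systems the whole functional contains only one number. This raises the question of how much it contains for nonlinear systems. Other work has concentrated on evaluating or characterizing entropy and pressure, see da Silva and Kawan \cite{dSK16,KdS18} and Kawan \cite{Kawan20} for hyperbolic and partially hyperbolic sets, and Yang, Chen, Yang and Zhou \cite{YCYZ} for Bowen equations. We know of no earlier result that recovers a system from its pressure. The closest analogues are in smooth dynamics: Shub and Sullivan \cite{SS85} and Gogolev and Rodriguez Hertz \cite{GRH} prove that a given topological conjugacy between expanding circle maps, respectively generic expanding maps, is smooth if it preserves the Jacobians at periodic points. In control theory, Sussmann's uniqueness theorem for minimal realizations \cite{Sus77} recovers a system from its input-output map. In our problem neither a conjugacy nor an output is given.

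The main results say that the pressure is a complete invariant for large classes of nonlinear systems. They compare two control-affine systems with the same compact convex control range, each on a uniformly hyperbolic control set with positive invariance entropy. Potentials may depend on the control and on three fixed moving averages of it, but not on the state. Theorem \ref{smooth} shows that a generic smooth system is determined on its control set, up to a diffeomorphism, among all such systems of at most the same dimension. Theorem \ref{analytic} gives a dichotomy for analytic systems with primitive infinite-dimensional Lie algebra. Either the system is totally unstable with constant divergence, and then it has the pressure of a scalar system, or it is a factor of every analytic system with the same pressure, of any dimension. The inverted pendulum with small torque belongs to the second case. The moving averages cannot be omitted in these two theorems. They can be omitted for generic analytic systems with $d$ states and at least $d^{2}+d-1$ inputs, compared with analytic systems of dimension at most $d$ (Theorem \ref{static}).

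The central step is algebraic. The pressure determines a linear functional on a free Lie algebra. If this functional generates an infinite-dimensional module, then the isotropy algebras of any two systems that produce it lie in a common proper subalgebra. For a primitive system this subalgebra must be its own isotropy algebra, which encodes the state space.

Section \ref{S2} contains the definitions. Section \ref{S3} relates the pressure to Floquet exponents, and Section \ref{S4} carries out the algebraic step. Sections \ref{S5}, \ref{S6} and \ref{S7} prove the three rigidity theorems, and Section \ref{S8} presents examples.

\section{Preliminaries\label{S2}}

We first describe the class of control sets and then the potentials.

\subsection{Control systems and hyperbolic control sets}

Let $M$ be a connected smooth Riemannian manifold of dimension $d\geq1$ with distance $\varrho$, and let $U\subset\R^{m}$, $m\geq1$, be a compact convex neighborhood of $0$. We consider
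\[
\Sigma:\quad\dot{x}(t)=F_{0}(x(t))+\sum_{i=1}^{m}\omega_{i}(t)F_{i}(x(t)),\qquad\omega\in\U:=L^{\infty}(\R,U),
\]
with $C^{\infty}$ vector fields $F_{i}$ and solutions $\varphi_{t,\omega}(x)$. The system is \textbf{\textit{analytic}} if $M$ and the $F_{i}$ are real analytic. With the weak$^{\ast}$ topology, $\U$ is compact, convex and metrizable and has a base of convex open sets. The shift $\theta_{t}\omega=\omega(t+\cdot)$ and $\varphi$ are continuous \cite{CK00}. Two controls that agree on $[-R,R]$ are close, uniformly as $R\rightarrow\infty$. The periodic step functions with integer periods form a dense convex subset $\mathcal{P}\subset\U$.

Let $\ff$ be the free real Lie algebra on generators $e_{0},\dots,e_{m}$, and let $a\mapsto F_{a}$ be the homomorphism with $e_{i}\mapsto F_{i}$, where $[X,Y]=DY\,X-DX\,Y$. Its image $\mathcal{L}$ is the Lie algebra of $\Sigma$. The \textbf{\textit{isotropy algebra}} at $x$ is
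\[
\hh(x):=\{a\in\ff;\ F_{a}(x)=0\}.
\]
For $u\in U$ put $\hat{u}:=e_{0}+\sum u_{i}e_{i}$. These elements generate $\ff$.

A control set is a maximal controlled invariant set of approximate controllability. The following class goes back to Colonius and Du \cite{CD01}.

\begin{definition}
A control set $D$ with nonempty interior and compact closure is \textbf{hyperbolic} if the following conditions hold.

(H1) $\{F_{a}(x);\ a\in\ff\}=T_{x}M$ for all $x\in\overline{D}$.

(H2) For every $\omega\in\U$ there is exactly one point $\sigma(\omega)$ with $\varphi_{t,\omega}(\sigma(\omega))\in\overline{D}$ for all $t\in\R$.

(H3) There are a continuous invariant splitting $T_{\sigma(\omega)}M=E_{\omega}^{-}\oplus E_{\omega}^{+}$ and $C,\gamma>0$ with $|d\varphi_{\mp t,\omega}v|\leq Ce^{-\gamma t}|v|$ for all $\omega\in\U$, $v\in E_{\omega}^{\pm}$ and $t\geq0$.
\end{definition}

Kawan \cite{Kawan16} derives (H2) for isolated uniformly hyperbolic chain control sets satisfying (H1). Proposition \ref{exist} below provides many examples. We do not require completeness. Results from the literature that assume it still apply, because multiplying all $F_{i}$ by a suitable positive function equal to $1$ near $\overline{D}$ gives a complete system with the same reachable sets.

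We use two standard consequences of (H1), see \cite[Section 3.2]{CK00}, \cite[Chapter 1]{Kawan13} and, for normal reachability, \cite{Sus76}.

(C1) $\inn D$ is dense in $\overline{D}$. Every $x\in D$ can be steered to every $p\in\inn D$ by a step function for which the end point, as a function of the step lengths, has rank $d$.

(C2) A trajectory with both end points in $D$ lies in $D$. Hence a periodic trajectory that meets $\inn D$ lies in $\inn D$.

The map $\sigma$ has closed graph, hence it is continuous, and $\sigma(\theta_{t}\omega)=\varphi_{t,\omega}(\sigma(\omega))$. Every point of $\inn D$ lies on a periodic trajectory, so $\sigma(\U)=\overline{D}$. The point $x_{0}:=\sigma(0)$ is a hyperbolic equilibrium of $F_{0}$. Put
\[
k:=\dim E_{\omega}^{+},\qquad J_{t}(\omega):=\left\vert \det d\varphi_{t,\omega}|_{E_{\omega}^{+}}\right\vert .
\]
For a $T$-periodic control, $\sigma(\omega)$ is a hyperbolic fixed point of $\varphi_{T,\omega}$, and
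\[
\lambda(\omega):=\tfrac{1}{T}\log J_{T}(\omega)
\]
is the sum of its positive Floquet exponents. Let $B_{\tau}(\omega,\varepsilon)$ be the set of all $x$ with $\varrho(\varphi_{t,\omega}(x),\sigma(\theta_{t}\omega))<\varepsilon$ for $t\in[0,\tau]$. The volume lemma \cite[Section 4]{dSK16} states that for every small $\varepsilon>0$ there is $C_{\varepsilon}$ with
\begin{equation}
C_{\varepsilon}^{-1}\leq J_{\tau}(\omega)\operatorname{vol}B_{\tau}(\omega,\varepsilon)\leq C_{\varepsilon}\quad\text{for all }\tau\geq0,\ \omega\in\U. \label{volume}
\end{equation}

Throughout Sections \ref{S2} to \ref{S7}, $D$ is a hyperbolic control set of $\Sigma$. Furthermore, $\Sigma^{\prime}$ is a second system with the same control range, on a manifold $M^{\prime}$ of dimension $d^{\prime}$, with a hyperbolic control set $D^{\prime}$. Its objects are marked by a prime.

\begin{definition}
$\Sigma$ is a \textbf{factor} of $\Sigma^{\prime}$ if there is a smooth submersion $\pi$ from a neighborhood of $\overline{D^{\prime}}$ to $M$ with $\pi(\overline{D^{\prime}})=\overline{D}$ such that on $\overline{D^{\prime}}$
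\begin{equation}
d\pi\,F_{i}^{\prime}=F_{i}\circ\pi,\qquad i=0,\dots,m. \label{morph}
\end{equation}
The systems are \textbf{equivalent} if $\pi$ can be chosen as a diffeomorphism onto a neighborhood of $\overline{D}$.
\end{definition}

Since $\inn D^{\prime}$ is dense in $\overline{D^{\prime}}$, equivalent systems have conjugate variational equations. Hence they satisfy $\lambda=\lambda^{\prime}$, meaning that $\lambda(\omega)=\lambda^{\prime}(\omega)$ for all periodic $\omega$.

\subsection{Invariance pressure}

The moving averages $z=(z_{1},z_{2},z_{3})$ of a control $\omega$ are given by
\begin{equation}
\dot{z}_{1}=\omega-z_{1},\qquad\dot{z}_{2}=z_{1}-z_{2},\qquad\dot{z}_{3}=z_{2}-z_{3} \label{filter}
\end{equation}
with $z(0)=0$. They take values in $U$ and do not depend on $\Sigma$. A \textbf{\textit{potential}} is a function $f\in C(U^{4},\R)$. We put $(S_{\tau}f)(\omega):=\int_{0}^{\tau}f(\omega(t),z(t))\,dt$. For compact $K\subset D$, a set $\mathcal{S}\subset\U$ is $(\tau,K,D)$-spanning if each point of $K$ is kept in $D$ on $[0,\tau]$ by some $\omega\in\mathcal{S}$. The \textbf{\textit{invariance pressure}} is
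\[
P_{inv}(f,K,D):=\limsup_{\tau\rightarrow\infty}\frac{1}{\tau}\log\inf_{\mathcal{S}}\sum_{\omega\in\mathcal{S}}e^{(S_{\tau}f)(\omega)},
\]
where $\mathcal{S}$ ranges over the $(\tau,K,D)$-spanning sets. We regard $C(U,\R)$ as the set of potentials that depend only on the first argument. For them this is the definition in \cite{CCS20}.

\begin{remark}
General potentials also fit the definition in \cite{CCS20}. Adjoin to $\Sigma$ the equations (\ref{filter}) and $\dot{y}=v-z$, with a new control $v(t)\in U^{3}$. Then $f$ is a function on the control range of the enlarged system. The constraint $y=0$ forces $v=z$. Hence the pressure of the pair $(K\times\{0\}\times\{0\},\,D\times U^{3}\times\{0\})$ equals $P_{inv}(f,K,D)$.
\end{remark}

Let $z^{\omega}$ be the unique solution of (\ref{filter}) that is bounded on $\R$. The value $z^{\omega}(t)\in U^{3}$ depends continuously on $(t,\omega)$, and all solutions starting in $U^{3}$ approach $z^{\omega}$ at a uniform exponential rate. For $T$-periodic $\omega$ put $\bar{f}(\omega):=\frac{1}{T}\int_{0}^{T}f(\omega(t),z^{\omega}(t))\,dt$.

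\section{Pressure and Floquet exponents\label{S3}}

In this section we show that the pressure and the function $\lambda$ determine each other.

\begin{theorem}
\label{formula}For every compact $K\subset D$ of positive volume and every potential $f$,
\[
P_{inv}(f,K,D)=\inf\{\lambda(\omega)+\bar{f}(\omega);\ \omega\in\U\text{ periodic}\}=:P(f).
\]
In particular, the invariance entropy $P(0)$ is positive if and only if $k\geq1$.
\end{theorem}

\begin{remark}
For $f=0$ this is essentially the formula of da Silva and Kawan \cite{dSK16}, and Steps 2 and 3 follow their approach. Step 1 is a version of \cite[Theorem 3.1]{CCS20}, proved here by a random covering in the manner of Rogers \cite{Rog57}.
\end{remark}

\begin{proof}
Let $P^{\circ}$ be the infimum restricted to periodic $\omega$ with $\sigma(\omega)\in\inn D$, and let
\[
\beta_{\tau}:=\inf_{\omega\in\U}\left(\log J_{\tau}(\omega)+(S_{\tau}f)(\omega)\right),\qquad\beta:=\liminf_{\tau\rightarrow\infty}\beta_{\tau}/\tau.
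\]
Clearly $\beta\leq P(f)\leq P^{\circ}$. We prove $P^{\circ}\leq\beta\leq P_{inv}(f,K,D)\leq P^{\circ}$.

\textbf{Step 1: }$P_{inv}\leq P^{\circ}$. Let $\omega$ be periodic with $p=\sigma(\omega)\in\inn D$, and let $x\in K$. By varying $d$ of the step lengths in (C1) we obtain control segments $\eta_{s}$, with $s$ in a ball $S\subset\R^{d}$. Let $\Psi(y,s)$ be the end point reached from $y$ under $\eta_{s}$. Choose $S$, a compact neighborhood $V$ of $x$ and a small $\varepsilon>0$ such that for all $y\in V$ the map $\Psi(y,\cdot)$ is a diffeomorphism with uniformly bounded Jacobian onto a set containing the $\varepsilon$-ball around $p$. We may assume that the $2\varepsilon$-neighborhood of the periodic trajectory lies in $D$.

Let $s$ be uniformly distributed in $S$. By (\ref{volume}), for each $y\in V$ the event $\Psi(y,s)\in B_{\tau}(\omega,\varepsilon)$ has probability at least $c/J_{\tau}(\omega)$, with $c>0$ independent of $y$ and $\tau\geq1$. By Gronwall's lemma there is $L$ such that this event implies $\Psi(\tilde{y},s)\in B_{\tau}(\omega,2\varepsilon)$ for all $\tilde{y}\in V$ with $\varrho(y,\tilde{y})\leq e^{-L\tau}$. Take an $e^{-L\tau}$-dense subset of $V$ with at most $Ce^{dL\tau}$ points, and draw $n$ independent values of $s$. The probability that for some of these points the event never occurs is at most $Ce^{dL\tau}\exp(-cn/J_{\tau}(\omega))$. This is less than $1$ for some $n=O(\tau J_{\tau}(\omega))$.

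Hence $n$ controls, each consisting of some $\eta_{s}$ followed by $\omega$, keep all points of $V\cap K$ in $D$ on $[0,\tau]$. For the initial segments this uses (C2). Each of these controls satisfies $S_{\tau}f=\tau\bar{f}(\omega)+o(\tau)$, uniformly in $s$. Finitely many sets $V$ cover $K$, so $P_{inv}(f,K,D)\leq\lambda(\omega)+\bar{f}(\omega)$.

\textbf{Step 2: }$\beta\leq P_{inv}$. Fix $\varepsilon$ as in (\ref{volume}). By (H2) and compactness there is $R$ such that $\varrho(x,\sigma(\omega))<\varepsilon$ whenever $\varphi_{t,\omega}(x)\in\overline{D}$ for $|t|\leq R$. Let $K_{\omega}$ be the set of points of $K$ kept in $\overline{D}$ by $\omega$ on $[0,\tau]$, where $\tau>2R$. Then $\varphi_{R,\omega}(K_{\omega})\subset B_{\tau-2R}(\theta_{R}\omega,\varepsilon)$, and hence
\[
\operatorname{vol}K_{\omega}\leq C/J_{\tau}(\omega)\leq Ce^{-\beta_{\tau}}e^{(S_{\tau}f)(\omega)}.
\]
A spanning set with finite sum is countable, and its sets $K_{\omega}$ cover $K$. Thus the sum is at least $C^{-1}e^{\beta_{\tau}}\operatorname{vol}K$.

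\textbf{Step 3: }$P^{\circ}\leq\beta$. Choose $\omega_{\ast}$ and $R$ such that $\sigma$ maps every control agreeing with $\omega_{\ast}$ on $[-R,R]$ into $\inn D$. Given $\omega$ and $\tau$, let $\tilde{\omega}$ be the periodic repetition of $\omega|_{[0,\tau]}$ followed by $\omega_{\ast}|_{[-R,R]}$. By (C2), $\sigma(\tilde{\omega})\in\inn D$. The controls $\theta_{t}\omega$ and $\theta_{t}\tilde{\omega}$ agree on $[-t,\tau-t]$. Uniform continuity of $\log J_{1}$ and $f$ therefore gives
\[
(\tau+2R)\left(\lambda(\tilde{\omega})+\bar{f}(\tilde{\omega})\right)=\log J_{\tau}(\omega)+(S_{\tau}f)(\omega)+o(\tau)
\]
uniformly in $\omega$. Hence $P^{\circ}\leq\beta$.
\end{proof}

\begin{proposition}
\label{spectrum}(i) $P(f)=P^{\prime}(f)$ for all $f\in C(U^{4},\R)$ if and only if $\lambda=\lambda^{\prime}$.

(ii) If $P(f)=P^{\prime}(f)$ for all $f\in C(U,\R)$, then $\lambda$ and $\lambda^{\prime}$ agree on constant controls.
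\end{proposition}

\begin{proof}
Theorem \ref{formula} gives the \textquotedblleft if\textquotedblright\ part of (i).

\textbf{Claim: }Let $\omega_{\ast}$ be periodic and $f\geq0$. Suppose that $b(\omega):=\int_{0}^{1}f(\omega,z^{\omega})\,dt$ is lower semicontinuous on $\U$, and that $b(\theta_{t}\omega)=0$ for all $t$ exactly when $\omega$ is a shift of $\omega_{\ast}$. Then $\lambda(\omega_{\ast})=\lim_{N\rightarrow\infty}P(Nf)$.

We have $P(Nf)\leq\lambda(\omega_{\ast})$. Choose periodic $\omega_{N}$ with $\lambda(\omega_{N})+N\bar{f}(\omega_{N})\leq P(Nf)+1/N$, and let $\nu_{N}$ be the invariant probability measure on the shift orbit of $\omega_{N}$. Since $\lambda\geq0$, we get $\int b\,d\nu_{N}=\bar{f}(\omega_{N})\rightarrow0$. Every limit point of $(\nu_{N})$ is thus invariant and supported in the closed set $\{b=0\}$. So it is the invariant measure on the orbit of $\omega_{\ast}$. Hence $\lambda(\omega_{N})=\int\log J_{1}\,d\nu_{N}\rightarrow\lambda(\omega_{\ast})$, which proves the claim.

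Assertion (ii) follows with $\omega_{\ast}\equiv u_{\ast}$ and $f(u)=|u-u_{\ast}|$.

For (i), write $y^{\omega}:=z_{3}^{\omega}$. Then $\omega=(1+\frac{d}{dt})^{3}y^{\omega}$, and $z^{\omega}$ corresponds to $(y^{\omega},\dot{y}^{\omega},\ddot{y}^{\omega})$ under a fixed linear isomorphism. Call a smooth $T$-periodic control $\omega_{\ast}$ good if, for $y=y^{\omega_{\ast}}$, the curve $(y,\dot{y},\ddot{y})$ is injective on $\R/T\mathbb{Z}$ and $(\dot{y},\ddot{y})$ has no zero. This curve is then an embedding.

For good $\omega_{\ast}$ let $f$ be the distance from $z$ to $z^{\omega_{\ast}}(\R)$. If $f$ vanishes along $z^{\omega}$, then $(y^{\omega},\dot{y}^{\omega},\ddot{y}^{\omega})=(y,\dot{y},\ddot{y})\circ\alpha$ with a locally Lipschitz function $\alpha$. Differentiating the first two components gives $(\dot{\alpha}-1)\,(\dot{y},\ddot{y})\circ\alpha=0$. Thus $\dot{\alpha}=1$, and $\omega$ is a shift of $\omega_{\ast}$. The claim yields $\lambda(\omega_{\ast})=\lambda^{\prime}(\omega_{\ast})$.

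Every $T$-periodic control is a limit of smooth $T$-periodic controls with values in $\inn U$. These become good after a $C^{\infty}$-small perturbation of $y$, by multijet transversality, because the two excluded conditions have codimensions $3m>2$ and $2m>1$. Continuity of $J_{T}$ and $J_{T}^{\prime}$ completes the proof.
\end{proof}

\section{A trace functional\label{S4}}

We now pass from Floquet exponents to isotropy algebras. Let $\omega\in\mathcal{P}$ have period $T$, and use coordinates centered at $p=\sigma(\omega)$. Put $g=\varphi_{T,\omega}$ and $G=Dg(p)$, and let $\Pi$ be the projection onto $E_{\omega}^{+}$ along $E_{\omega}^{-}$. Define $\xi_{\omega}\in\ff^{\ast}$ by
\begin{equation}
\xi_{\omega}(a):=\tr\left(\Pi\,DF_{a}(p)\right)+\tr\left(\Pi\,D^{2}g(p)\left[(I-G)^{-1}F_{a}(p),\,G^{-1}\,\cdot\,\right]\right). \label{xi}
\end{equation}
This depends only on the $1$-jet of $F_{a}$ at $p$, and the second term vanishes if $F_{a}(p)=0$.

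\begin{lemma}
\label{trace}If $\lambda=\lambda^{\prime}$, then $\xi_{\omega}=\xi_{\omega}^{\prime}$ for all $\omega\in\mathcal{P}$.
\end{lemma}

\begin{proof}
For a map $\tilde{g}$ near $g$, let $\Lambda(\tilde{g})$ be the logarithm of the absolute unstable determinant at its fixed point near $p$. Suppose that a smooth family satisfies
\begin{equation}
g_{\varepsilon}=(\mathrm{id}+\varepsilon^{n}F_{a}+O(\varepsilon^{n+1}))\circ g. \label{family}
\end{equation}
Up to $O(\varepsilon^{n+1})$, its fixed point is $p+\varepsilon^{n}v$ with $v=(I-G)^{-1}F_{a}(p)$, and its derivative there is $G+\varepsilon^{n}H$ with $H=DF_{a}(p)G+D^{2}g(p)[v,\cdot]$. The logarithm of the unstable determinant has derivative $\tr(\Pi HG^{-1})$ at $G$ in direction $H$. Hence
\begin{equation}
\Lambda(g_{\varepsilon})=\Lambda(g)+\varepsilon^{n}\xi_{\omega}(a)+O(\varepsilon^{n+1}). \label{variation}
\end{equation}

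For $u_{1},\dots,u_{r}\in U$ consider the smooth function
\[
\Phi(t_{1},\dots,t_{r})=\Lambda\left(\exp(t_{r}F_{\hat{u}_{r}})\circ\dots\circ\exp(t_{1}F_{\hat{u}_{1}})\circ g\right)
\]
near $0\in\R^{r}$. If all $t_{j}\geq0$, the composition is the period map of a periodic control $\omega^{t}$, which tends to $\omega$ as $t\rightarrow0$. By continuity of $\sigma$, the fixed point near $p$ is $\sigma(\omega^{t})$, so $\Phi(t)=(T+\sum t_{j})\lambda(\omega^{t})$. Thus $\Phi$ and the corresponding function for $\Sigma^{\prime}$ agree on the positive orthant near $0$. In particular, they have the same Taylor series at $0$.

Let $a$ be an iterated bracket of length $n$ in elements $\hat{u}$. The corresponding iterated commutator of flows is a composition as above with $t_{j}=\pm\varepsilon$, and it gives (\ref{family}) for both systems. By (\ref{variation}), $\xi_{\omega}(a)=\xi_{\omega}^{\prime}(a)$. These brackets span $\ff$.
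\end{proof}

The algebra $\ff$ acts on $\ff^{\ast}$ by $(a\eta)(b)=-\eta([a,b])$. We say that $\xi\in\ff^{\ast}$ has \textbf{\textit{infinite rank}} if the submodule generated by $\xi$ is infinite-dimensional. The next lemma adapts an idea from Guillemin's work on primitive Lie algebras \cite{Gui68,Gui70}, namely that a characteristic variety does not depend on the filtration used to define it.

\begin{lemma}
\label{algebra}Let $\xi\in\ff^{\ast}$ have infinite rank. Let $\hh,\hh^{\prime}\subset\ff$ be subalgebras of finite codimension, each of which leaves invariant some finite-dimensional subspace containing $\xi$. Then $\hh$ and $\hh^{\prime}$ lie in a common proper subalgebra of $\ff$.
\end{lemma}

\begin{proof}
Let $\mathcal{M}$ be the module generated by $\xi$, and let $W\subset\mathcal{M}$ be any finite-dimensional subspace containing $\xi$. Let $W_{n}$ be the span of all $a_{1}\cdots a_{j}w$ with $j\leq n$, $a_{i}\in\ff$, $w\in W$, and put $W_{-1}=0$. Every $a\in\ff$ induces an operator $\bar{a}$ of degree one on $\operatorname{gr}\mathcal{M}=\bigoplus_{n}W_{n}/W_{n-1}$. These operators commute, since $(ab-ba)W_{n}=[a,b]W_{n}\subset W_{n+1}$. Therefore
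\[
\mathfrak{n}:=\{a\in\ff;\ \bar{a}\text{ is nilpotent}\}
\]
is a linear subspace.

\textbf{Step 1: }$\mathfrak{n}$ does not depend on $W$. For another choice $\widetilde{W}$ there is $q$ with $\widetilde{W}_{n}\subset W_{n+q}$ and $W_{n}\subset\widetilde{W}_{n+q}$ for all $n$. The relation $\bar{a}^{r}=0$ means that $a^{r}W_{n}\subset W_{n+r-1}$ for all $n$. It implies
\[
a^{rj}\widetilde{W}_{n}\subset W_{n+q+(r-1)j}\subset\widetilde{W}_{n+rj+2q-j}.
\]
The choice $j=2q+1$ gives nilpotency with respect to $\widetilde{W}$. Hence
\[
\mathfrak{s}:=\{a\in\mathfrak{n};\ [a,\mathfrak{n}]\subset\mathfrak{n}\}
\]
depends only on $\xi$. It is a subalgebra by the Jacobi identity.

\textbf{Step 2: }$\hh\subset\mathfrak{s}$. By Step 1 we may choose $W$ invariant under $\hh$. Let $h\in\hh$. The relation $ha=ah+[h,a]$ shows by induction that $hW_{n}\subset W_{n}$. Thus $\bar{h}=0$ and $h\in\mathfrak{n}$. Moreover, $h$ induces an operator of degree zero on $\operatorname{gr}\mathcal{M}$. The commutator with this operator is a derivation $\delta$ of the commutative algebra generated by the $\bar{a}$, and $\delta\bar{a}=\overline{[h,a]}$. If $\bar{a}^{r}=0$, the Leibniz rule gives
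\[
0=\delta^{r}(\bar{a}^{r})=r!\,(\delta\bar{a})^{r}+\bar{a}c
\]
for some $c$ in that algebra. Hence $\delta\bar{a}$ is nilpotent, that is, $[h,a]\in\mathfrak{n}$. So $\hh\subset\mathfrak{s}$, and in the same way $\hh^{\prime}\subset\mathfrak{s}$.

\textbf{Step 3: }$\mathfrak{s}\neq\ff$. Keep $W$ invariant under $\hh$, and let $a_{1},\dots,a_{l}$ span a complement of $\hh$. Then $\operatorname{gr}\mathcal{M}$ is spanned by the monomials in $\bar{a}_{1},\dots,\bar{a}_{l}$ applied to $W$. If all $\bar{a}_{i}$ were nilpotent, $\mathcal{M}$ would be finite-dimensional.
\end{proof}

\begin{proposition}
\label{isotropy}Let $\lambda=\lambda^{\prime}$ and $\omega\in\mathcal{P}$. If $\xi_{\omega}$ has infinite rank and $\hh(\sigma(\omega))$ is a maximal subalgebra of $\ff$, then $\hh^{\prime}(\sigma^{\prime}(\omega))\subset\hh(\sigma(\omega))$.
\end{proposition}

\begin{proof}
The functionals that depend only on the $1$-jet of $F_{a}$ at $p=\sigma(\omega)$ form a finite-dimensional space containing $\xi_{\omega}$. This space is invariant under $\hh(p)$, because for fixed $X$ with $X(p)=0$ the $1$-jet of $[X,Y]$ at $p$ depends only on the $1$-jet of $Y$. The same holds for $\Sigma^{\prime}$. By Lemmas \ref{trace} and \ref{algebra}, both isotropy algebras lie in a proper subalgebra. By maximality this subalgebra is $\hh(p)$.
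\end{proof}

\begin{remark}
\label{maximal}Let $p\in\overline{D}$. The values at $p$ of a subalgebra containing $\hh(p)$ form a subspace invariant under all $DF_{a}(p)$, $a\in\hh(p)$. Hence $\hh(p)$ is maximal if these linear maps have no common nontrivial invariant subspace.
\end{remark}

\section{Generic smooth systems\label{S5}}

We say that \textbf{\textit{condition (J)}} holds at $x$ if every $3$-jet of a vector field at $x$ is the $3$-jet of an element of $\mathcal{L}$. The first lemma verifies the hypotheses of Proposition \ref{isotropy} under this condition. The second turns local correspondences between states into a global one.

\begin{lemma}
\label{jets}Let $k\geq1$ and $\omega\in\mathcal{P}$. If (J) holds at $p=\sigma(\omega)$, then $\hh(p)$ is maximal and $\xi_{\omega}$ has infinite rank.
\end{lemma}

\begin{proof}
Maximality follows from Remark \ref{maximal}. Choose coordinates centered at $p$ with $\partial_{1}\in E_{\omega}^{+}$ at $p$. For every $n\geq0$ there is $b_{n}\in\ff$ with $F_{b_{n}}=x_{1}^{n}\partial_{1}+O(|x|^{n+1})$. This follows from (J) for $n\leq3$, and then from $[x_{1}^{2}\partial_{1},x_{1}^{n}\partial_{1}]=(n-2)x_{1}^{n+1}\partial_{1}$. By (\ref{xi}), $\xi_{\omega}(\ad_{b_{0}}^{j}b_{n})$ equals $0$ for $j<n-1$ and $n!$ for $j=n-1$. Hence the functionals $b_{0}^{j}\xi_{\omega}$, $j\geq0$, are linearly independent.
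\end{proof}

\begin{lemma}
\label{splice}Suppose that every control has a neighborhood in $\U$ on which $\sigma^{\prime}(\omega_{1})=\sigma^{\prime}(\omega_{2})$ implies $\sigma(\omega_{1})=\sigma(\omega_{2})$. Then $\sigma=\pi\circ\sigma^{\prime}$ for a continuous surjection $\pi:\overline{D^{\prime}}\rightarrow\overline{D}$. If $\pi$ is locally injective, it is injective.
\end{lemma}

\begin{proof}
By compactness the implication holds for any two sufficiently close controls. Now let $\omega_{1},\omega_{2}$ be arbitrary with $\sigma^{\prime}(\omega_{1})=\sigma^{\prime}(\omega_{2})$. Let $\omega_{3}$ equal $\omega_{1}$ for $t<0$ and $\omega_{2}$ for $t\geq0$. By (H2), $\sigma^{\prime}(\omega_{3})$ is the same point. For large $t$, the controls $\theta_{t}\omega_{2}$ and $\theta_{t}\omega_{3}$ are close and have the same image under $\sigma^{\prime}$, hence also under $\sigma$. Solving $\Sigma$ backwards on $[0,t]$ gives $\sigma(\omega_{3})=\sigma(\omega_{2})$. Negative times give $\sigma(\omega_{3})=\sigma(\omega_{1})$.

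Thus $\pi$ is well defined. It is continuous because $\sigma^{\prime}$ is a quotient map. If $\pi$ is locally injective, the hypothesis also holds with the two systems exchanged, and this provides an inverse.
\end{proof}

\begin{theorem}
\label{smooth}(i) Let $D$ and $D^{\prime}$ be hyperbolic control sets of smooth systems $\Sigma$ and $\Sigma^{\prime}$ with the same control range and $d^{\prime}\leq d$. Suppose that $k\geq1$ and that $\Sigma$ satisfies (J) at every point of $\overline{D}$. Then $P(f)=P^{\prime}(f)$ for all $f\in C(U^{4},\R)$ if and only if the systems are equivalent.

(ii) For every $M$ and $m\geq1$, the tuples $(F_{0},\dots,F_{m})$ that satisfy (J) at every point of $M$ contain an open and dense set in the Whitney $C^{\infty}$ topology.
\end{theorem}

\begin{proof}
(i) Equivalent systems have equal pressures by Proposition \ref{spectrum}. Conversely, let the pressures be equal. Propositions \ref{spectrum} and \ref{isotropy} and Lemma \ref{jets} give $\hh^{\prime}(\sigma^{\prime}(\omega))\subset\hh(\sigma(\omega))$ for all $\omega\in\mathcal{P}$. These algebras have codimensions $d^{\prime}\leq d$. Hence they are equal and $d^{\prime}=d$.

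By compactness there is a finite-dimensional subspace $V\subset\ff$ such that the $F_{a}$, $a\in V$, realize all $1$-jets at each point of $\overline{D}$, and the $F_{a}^{\prime}$, $a\in V$, realize all tangent vectors at each point of $\overline{D^{\prime}}$. Then
\[
\iota(x):=V\cap\hh(x),\qquad\iota^{\prime}(x^{\prime}):=V\cap\hh^{\prime}(x^{\prime})
\]
are smooth maps from neighborhoods of $\overline{D}$ and $\overline{D^{\prime}}$ into the Grassmannian of subspaces of codimension $d$ in $V$. We have $\iota\circ\sigma=\iota^{\prime}\circ\sigma^{\prime}$ on $\mathcal{P}$, hence on $\U$.

The derivative of $\iota$ at $x$ in a direction $v\neq0$ is the map $a\mapsto-DF_{a}(x)v$ from $\iota(x)$ to $V/\iota(x)\cong T_{x}M$. It is nonzero by the choice of $V$. So $\iota$ is an immersion and has smooth local left inverses $\kappa$. Near each control, $\sigma=\kappa\circ\iota^{\prime}\circ\sigma^{\prime}$ for such a $\kappa$, and Lemma \ref{splice} yields $\pi$. Since $\pi$ is continuous and $\iota\circ\pi=\iota^{\prime}$, it is locally of the form $\kappa\circ\iota^{\prime}$. By a partition of unity, after embedding $M$ in a Euclidean space, $\pi$ extends smoothly to a neighborhood of $\overline{D^{\prime}}$.

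Let $x^{\prime}\in\inn D^{\prime}$ and $u\in U$. Apply $u$ for a short time, return to $x^{\prime}$ by (C1), and repeat periodically. The resulting control satisfies $\sigma^{\prime}(\omega)=x^{\prime}$. Differentiating $\sigma(\theta_{t}\omega)=\pi(\sigma^{\prime}(\theta_{t}\omega))$ at $t=0^{+}$ gives $d\pi\,F_{\hat{u}}^{\prime}(x^{\prime})=F_{\hat{u}}(\pi(x^{\prime}))$. Hence $d\pi\,F_{a}^{\prime}=F_{a}\circ\pi$ for all $a\in\ff$, first on $\inn D^{\prime}$ and then on $\overline{D^{\prime}}$. By (H1), $d\pi$ is invertible on $\overline{D^{\prime}}$. By Lemma \ref{splice}, $\pi$ is injective on this compact set, so it is a diffeomorphism on a neighborhood of it.

(ii) We modify Lobry's argument \cite{Lob72}. Let $n$ be the dimension of the space of $3$-jets of vector fields at a point. Let $Z$ be the set of jets of order $4(n+d)+3$ of pairs $(F_{0},F_{1})$ for which the $3$-jets of
\[
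\ad_{F_{1}}^{4i}F_{0},\qquad\ad_{F_{0}}^{4i}F_{1},\qquad i=1,\dots,n+d,
\]
do not span this space. In every chart, $Z$ is the product of the chart domain with an algebraic set.

Fix a jet of $F_{1}$ with $F_{1}(x)\neq0$, and choose coordinates with $F_{1}=\partial_{1}$. The $3$-jets of the fields $\partial_{1}^{4i}F_{0}$ consist of pairwise disjoint sets of Taylor coefficients of $F_{0}$. They form an arbitrary $n\times(n+d)$ matrix, whose rank drops in codimension $d+1$. The case $F_{0}(x)\neq0$ is symmetric, and $F_{0}(x)=F_{1}(x)=0$ has codimension $2d$. Thus $Z$ is closed and has codimension greater than $d$. By Thom's transversality theorem it is avoided by an open and dense set of pairs.
\end{proof}

\section{Analytic systems\label{S6}}

For analytic systems, a hypothesis at the equilibrium $x_{0}$ suffices and $d^{\prime}$ can be arbitrary. We will use the following observation. If $\omega_{1},\omega_{2}$ are periodic step functions with a common period, then the period map of $\omega^{s}=(1-s)\omega_{1}+s\omega_{2}$ is analytic in $(s,x)$. By the implicit function theorem and continuity of $\sigma$, both $\sigma(\omega^{s})$ and $\lambda(\omega^{s})$ are analytic in $s\in[0,1]$.

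\begin{lemma}
\label{continue}Let $\Sigma$ and $\Sigma^{\prime}$ be analytic with $\hh^{\prime}(x_{0}^{\prime})\subset\hh(x_{0})$. Then $\Sigma$ is a factor of $\Sigma^{\prime}$ under an analytic map $\pi$. If $d^{\prime}=d$, the systems are equivalent under $\pi$.
\end{lemma}

\begin{proof}
Call an analytic map from an open subset of $M^{\prime}$ to $M$ a local morphism if it satisfies (\ref{morph}). It then relates $F_{a}^{\prime}$ to $F_{a}$ for all $a\in\ff$. Suppose that $F_{a_{1}}^{\prime},\dots,F_{a_{d^{\prime}}}^{\prime}$ form a basis at $y^{\prime}$, and put
\[
\psi_{y^{\prime}}^{\prime}(c)=\exp\Big(\sum c_{j}F_{a_{j}}^{\prime}\Big)(y^{\prime}),\qquad\psi_{y}(c)=\exp\Big(\sum c_{j}F_{a_{j}}\Big)(y).
\]
A local morphism mapping $y^{\prime}$ to $y$ equals $\psi_{y}\circ(\psi_{y^{\prime}}^{\prime})^{-1}$ near $y^{\prime}$. So its germ at $y^{\prime}$ is determined by its value.

\textbf{Step 1: }This step is Krener's argument \cite{Kre73}. By Nagano's theorem \cite{Nag66}, a Lie algebra of analytic vector fields has an analytic integral manifold through every point. Apply it to the fields $(F_{a}^{\prime},F_{a})$ on $M^{\prime}\times M$ at $(x_{0}^{\prime},x_{0})$. By the hypothesis and (H1), the tangent space projects isomorphically onto $T_{x_{0}^{\prime}}M^{\prime}$. Hence the integral manifold is locally the graph of a local morphism $\pi_{0}$ with $\pi_{0}(x_{0}^{\prime})=x_{0}$.

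\textbf{Step 2: }Let $\mathcal{G}\subset\U$ be the open set of controls near which $\sigma=\pi_{1}\circ\sigma^{\prime}$ for some local morphism $\pi_{1}$. We show that $\mathcal{G}=\U$.

Let $\pi_{1}$ be a local morphism, let $\mathcal{V}\subset\U$ be convex and open with $\sigma^{\prime}(\mathcal{V})$ in the domain of $\pi_{1}$, and let $\omega_{1}\in\mathcal{V}\cap\mathcal{P}$. Suppose that for each $\omega_{2}\in\mathcal{V}\cap\mathcal{P}$
\begin{equation}
\sigma(\omega^{s})=\pi_{1}(\sigma^{\prime}(\omega^{s}))\quad\text{for small }s\geq0. \label{segment}
\end{equation}
By analyticity the identity persists up to $s=1$. By density, $\sigma=\pi_{1}\circ\sigma^{\prime}$ on $\mathcal{V}$, so $\mathcal{V}\subset\mathcal{G}$.

First take $\pi_{1}=\pi_{0}$, $\omega_{1}=0$ and $\mathcal{V}$ small. For small $s$, the periodic trajectory through $\sigma^{\prime}(s\omega_{2})$ lies in the domain of $\pi_{0}$. Its image is a periodic trajectory of $\Sigma$ that tends to $x_{0}$ as $s\rightarrow0$. Uniqueness in the implicit function theorem gives (\ref{segment}). Hence $0\in\mathcal{G}$.

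Next let $\omega\in\overline{\mathcal{G}}$, and choose the $a_{j}$ at $\sigma^{\prime}(\omega)$. There are a ball $B$ around $0\in\R^{d^{\prime}}$ and a convex open neighborhood $\mathcal{V}$ of $\omega$ with the following property: for every $\omega_{1}\in\mathcal{V}$, the map $\psi_{\sigma(\omega_{1})}$ is defined on $B$, and $\psi_{\sigma^{\prime}(\omega_{1})}^{\prime}$ is a diffeomorphism of $B$ onto a set containing $\sigma^{\prime}(\mathcal{V})$. Choose $\omega_{1}\in\mathcal{V}\cap\mathcal{G}\cap\mathcal{P}$ and put $\pi_{1}=\psi_{\sigma(\omega_{1})}\circ(\psi_{\sigma^{\prime}(\omega_{1})}^{\prime})^{-1}$. Near $\sigma^{\prime}(\omega_{1})$ this map agrees with the local morphism provided by $\omega_{1}\in\mathcal{G}$. So it satisfies (\ref{segment}), and by the identity theorem it is a local morphism on its connected domain. Hence $\omega\in\mathcal{G}$. Since $\U$ is connected, $\mathcal{G}=\U$.

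\textbf{Step 3: }Lemma \ref{splice} now yields $\pi:\overline{D^{\prime}}\rightarrow\overline{D}$. Cover $\U$ by finitely many compact sets on each of which $\sigma=\pi_{j}\circ\sigma^{\prime}$ for a local morphism $\pi_{j}$. Their images $C_{j}$ under $\sigma^{\prime}$ are compact and cover $\overline{D^{\prime}}$, and $\pi_{j}=\pi$ on $C_{j}$. Thus $\pi_{i}$ and $\pi_{j}$ have the same germ at each point of $C_{i}\cap C_{j}$. Restricted to small neighborhoods of the $C_{j}$, they combine to a local morphism extending $\pi$. By (H1) it is a submersion near $\overline{D^{\prime}}$. If $d^{\prime}=d$, it is injective on $\overline{D^{\prime}}$ by Lemma \ref{splice}, and hence a diffeomorphism near this set.
\end{proof}

We call an analytic system \textbf{\textit{primitive}} if $\hh(x_{0})$ is a maximal subalgebra of $\ff$. This excludes a local cascade decomposition $\dot{y}_{1}=G_{1}(y_{1},u)$, $\dot{y}_{2}=G_{2}(y_{1},y_{2},u)$, since the isotropy algebra of the first subsystem would lie strictly between $\hh(x_{0})$ and $\ff$.

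We need Cartan's classification \cite{Car09,Gui70} in the real form due to Morimoto and Tanaka \cite{MT70} and Shnider \cite{Shn70}. Let $\mathfrak{g}$ be a closed, transitive, infinite-dimensional Lie algebra of formal vector fields at $0\in\R^{d}$ whose isotropy subalgebra is maximal. Then in suitable formal coordinates, with $\R^{d}=\mathbb{K}^{n}$ and $\mathbb{K}=\R$ or $\mathbb{C}$, one of the following holds.

(I) $\mathfrak{g}=\mathfrak{a}$, where $\mathfrak{a}$ consists of all formal vector fields over $\mathbb{K}$, or of all contact ones.

(II) $\mathfrak{a}\subset\mathfrak{g}\subset\mathfrak{a}+\mathbb{K}\mathcal{E}$, where $n\geq2$, $\mathcal{E}=\sum x_{j}\partial_{j}$, and $\mathfrak{a}$ consists of all divergence-free formal vector fields over $\mathbb{K}$, or of all Hamiltonian ones.

In each case, the only closed real ideals of $\mathfrak{a}$ are $0$ and $\mathfrak{a}$.

\begin{theorem}
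\label{analytic}Let $\Sigma$ be a primitive analytic system with $\dim\mathcal{L}=\infty$ and a hyperbolic control set with $k\geq1$. Then exactly one of the following holds.

(a) $k=d$, and near $x_{0}$ there is an analytic volume form for which every $F_{i}$ has constant divergence. In this case $d\geq2$, but $\Sigma$ has the same pressure as a scalar system.

(b) $\Sigma$ is a factor, under an analytic map, of every analytic system $\Sigma^{\prime}$ that has the same control range and a hyperbolic control set with $P^{\prime}(f)=P(f)$ for all $f\in C(U^{4},\R)$. If moreover $d^{\prime}\leq d$ or $\Sigma^{\prime}$ is primitive, the systems are equivalent.
\end{theorem}

\begin{proof}
Let $\xi=\xi_{0}$ be the trace functional of the zero control.

\textbf{Step 1: }Suppose that $\xi$ has infinite rank. For $\Sigma^{\prime}$ as in (b), Propositions \ref{spectrum} and \ref{isotropy} give $\hh^{\prime}(x_{0}^{\prime})\subset\hh(x_{0})$. If $d^{\prime}\leq d$ or $\Sigma^{\prime}$ is primitive, this is an equality, so $d^{\prime}=d$. Lemma \ref{continue} yields (b).

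\textbf{Step 2: }Suppose that the module $\mathcal{M}$ generated by $\xi$ is finite-dimensional. Let $\mathfrak{g}$ be the closure of the set of Taylor series at $x_{0}$ of the elements of $\mathcal{L}$. It is transitive by (H1) and infinite-dimensional by analyticity. Its isotropy subalgebra is maximal, since an intermediate subalgebra would pull back to one between $\hh(x_{0})$ and $\ff$. So the classification applies.

The elements of $\mathcal{M}$ depend on finite jets and extend continuously to $\mathfrak{g}$. Their common kernel is a closed ideal of finite codimension. It meets $\mathfrak{a}$ nontrivially and therefore contains $\mathfrak{a}$. In particular, $\xi$ vanishes on $\mathfrak{a}$.

Write $F_{0}=Y+c\mathcal{E}$ with $Y\in\mathfrak{a}$, where $c=0$ in case (I). Let $A=DF_{0}(x_{0})$. Then $Y(0)=0$ and $DY(0)=A-c$, and the spaces $E_{0}^{\pm}$ are $\mathbb{K}$-subspaces. Taking real traces, (\ref{xi}) gives
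\[
0=\xi(Y)=\tr(A|_{E_{0}^{+}})-k\operatorname{Re}c.
\]
Since $k\geq1$, it follows that $\operatorname{Re}c>0$, and we are in case (II). There $\tr DY(0)=0$, and therefore
\[
\tr(A|_{E_{0}^{-}})=(d-k)\operatorname{Re}c.
\]
If $k<d$, the left side is negative and the right side is positive. Hence $k=d$.

All fields in $\mathfrak{a}+\mathbb{K}\mathcal{E}$ have constant divergence. In analytic coordinates this means that there is a formal power series $V$ such that $F_{a}V+\operatorname{div}F_{a}$ is constant for every $a$. By (H1) these equations express the partial derivatives of $V$ as convergent series. So $e^{V}dx$ is an analytic volume form as required in (a).

\textbf{Step 3: }It remains to prove the second sentence of (a), which also shows that (a) excludes (b). In dimension one the fields of constant divergence form a two-dimensional space, so $d\geq2$. Let $\ell(u)$ be the divergence of $F_{\hat{u}}$, an affine function of $u$. For a periodic step function $\omega$ and small $s$, Liouville's formula gives $\lambda(s\omega)=\bar{\ell}(s\omega)$. By analyticity this holds for $s=1$, and by continuity $\lambda=\bar{\ell}$ on all periodic controls. In particular, $\ell>0$ on $U$.

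The scalar system $\dot{y}=\ell(u)y+u_{1}$ has a hyperbolic control set, namely the interior of the interval of equilibria $\{-u_{1}/\ell(u);\ u\in U\}$. Its Floquet exponents are $\bar{\ell}(\omega)$. By Theorem \ref{formula} it has the same pressure as $\Sigma$.
\end{proof}

\begin{remark}
\label{direct}In the saddle case $0<k<d$, alternative (b) always holds under the hypotheses of the theorem. If (J) holds at $x_{0}$, then (b) follows from Lemma \ref{jets} and Step 1 without the classification. The linear systems on $\R^{d}$ and on Lie groups treated in \cite{CCS20} have finite-dimensional Lie algebras. Linear systems show that the hypothesis $\dim\mathcal{L}=\infty$ cannot simply be dropped: for $\dot{y}=y+u$, Theorem \ref{formula} gives the same pressure as for any controllable planar system with eigenvalues $\frac{1}{2}\pm i$. Both are primitive, and neither is a factor of the other.
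\end{remark}

\section{Potentials on the control range\label{S7}}

With sufficiently many inputs, the moving averages are not needed. For a hyperbolic matrix $A$, let $\Pi(A)$ be its unstable spectral projection and put $\tr^{+}A:=\tr(\Pi(A)A)$. On the hyperbolic matrices this function is analytic and semialgebraic, with derivative $B\mapsto\tr(\Pi(A)B)$.

\begin{theorem}
\label{static}Let $m\geq d^{2}+d-1$ and $r=m+2d^{2}+3$. On the space of $r$-jets at $0\in\R^{d}$ of tuples $(F_{0},\dots,F_{m})$ with $F_{0}(0)=0$ there is a nonzero polynomial $\Delta$ with the following property. Let $\Sigma$ and $\Sigma^{\prime}$ be analytic systems with the same control range and hyperbolic control sets, where $k\geq1$ and $d^{\prime}\leq d$. Suppose that $\Delta\neq0$ at the jet of $\Sigma$ in some analytic chart centered at $x_{0}$. Then $P(f)=P^{\prime}(f)$ for all $f\in C(U,\R)$ if and only if the systems are equivalent.
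\end{theorem}

\begin{proof}
Only the \textquotedblleft only if\textquotedblright\ part needs proof. Identify $\R^{m+1}$ with the span of $e_{0},\dots,e_{m}$. For $v$ near $e_{0}$, let $x(v)$ be the zero of $F_{v}$ near $x_{0}=0$, and put $\mu(v):=\tr^{+}DF_{v}(x(v))$.

\textbf{Step 1: }Construction of $\Delta$. Consider the jets for which $A=DF_{0}(0)$ is hyperbolic and $\Pi(A)\neq0$. Call such a jet bad if there are $w\in\R^{m+1}$ with $F_{w}(0)\neq0$ and $d\times d$ matrices $A_{1},B_{1}$, with $A_{1}$ hyperbolic, such that the functions
\[
s\mapsto\mu(e_{0}+sw)\qquad\text{and}\qquad s\mapsto\tr^{+}(A_{1}+sB_{1})
\]
have the same derivatives of orders $1,\dots,r-1$ at $s=0$. The $j$-th derivative of the first function is
\[
\tr\left(\Pi(A)\,D^{j+1}F_{0}(0)[\zeta,\dots,\zeta,\cdot\,]\right),\qquad\zeta=-A^{-1}F_{w}(0)\neq0,
\]
plus terms depending only on $w$ and the $j$-jets of the $F_{i}$. The displayed term is a nonzero linear form in $D^{j+1}F_{0}(0)$. To see this, test it on $l^{j+1}\eta$, where $\Pi(A)\eta=\eta\neq0$ and $l$ is a linear form with $l(\zeta)l(\eta)\neq0$.

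For fixed $(w,A_{1},B_{1})$, the $r-1$ equations thus have independent differentials and define a set of jets of codimension $r-1$. There are $m+1+2d^{2}<r-1$ parameters. Hence the bad jets form a semialgebraic set of positive codimension, and some nonzero polynomial vanishes on it. Let $\Delta$ be the product of this polynomial with the determinant of the $1$-jets of $F_{0},\dots,F_{d^{2}+d-1}$ at $0$.

\textbf{Step 2: }Identification of the states. Let the pressures agree on $C(U,\R)$. For small constant controls $\mu(\hat{u})=\lambda(u)$, and $\mu$ is homogeneous of degree one. Hence Proposition \ref{spectrum}(ii) gives $\mu=\mu^{\prime}$ near $e_{0}$. For $v$ near $e_{0}$, the polynomial $\Delta$ is also nonzero at the jet of $(F_{v},F_{1},\dots,F_{m})$ at $x(v)$. Put
\[
N_{v}:=\{w\in\R^{m+1};\ F_{w}(x(v))=0\},
\]
and define $N_{v}^{\prime}$ likewise. If $w\in N_{v}^{\prime}$, then $x^{\prime}(v+sw)=x^{\prime}(v)$ for small $s$, and so
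\[
\mu(v+sw)=\tr^{+}\left(DF_{v}^{\prime}(x^{\prime}(v))+sDF_{w}^{\prime}(x^{\prime}(v))\right).
\]
If $d^{\prime}<d$, we enlarge this matrix to size $d$ by a constant block $-I$. Since the jet at $x(v)$ is not bad, $w\in N_{v}$. Now $N_{v}$ has codimension $d$, while $N_{v}^{\prime}$ has codimension at most $d^{\prime}$. Hence $N_{v}^{\prime}=N_{v}$ and $d^{\prime}=d$.

These spaces are the kernels of the derivatives of $x(\cdot)$ and $x^{\prime}(\cdot)$ at $v$. Both maps are therefore submersions with the same local fibers, and they differ by a local analytic diffeomorphism. We use it to identify neighborhoods of $x_{0}^{\prime}$ and $x_{0}$. Then $x^{\prime}(\cdot)=x(\cdot)$, and there is an analytic field $G(x)$ of invertible matrices with
\[
F_{w}^{\prime}(x)=G(x)F_{w}(x)\quad\text{for all }w\in\R^{m+1}.
\]

\textbf{Step 3: }$G=I$. Fix $x=x(v)$ and write $G=G(x)$. For $w\in N_{v}$ we have $DF_{w}^{\prime}(x)=G\,DF_{w}(x)$. Since the $F_{w}$ realize all $1$-jets at $x$, the matrices $A=DF_{w}(x)$ with $w\in N_{v}$ near $v$ fill an open set. On this set $\tr^{+}(GA)=\tr^{+}A$, and differentiation gives
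\[
\Pi(GA)\,G=\Pi(A).
\]
So $A$ and $GA$ have the same unstable subspace $E$, and $GE=GAE=E$. For $\eta\in E$ it follows that $G\eta=\Pi(GA)G\eta=\eta$. Since $k\geq1$, the spaces $E$ obtained by conjugating $A$ with matrices near $I$ span $\R^{d}$. Hence $G=I$.

The systems thus coincide near their equilibria, so $\hh^{\prime}(x_{0}^{\prime})=\hh(x_{0})$. Lemma \ref{continue} completes the proof.
\end{proof}

\section{Examples\label{S8}}

We first show that hyperbolic control sets are abundant, and then discuss two planar systems with one input.

\subsection{Control sets around hyperbolic equilibria}

The following perturbation result is of a known type, cf. \cite{CD01,Kawan20}.

\begin{proposition}
\label{exist}Let $F_{0},\dots,F_{m}$ be smooth vector fields near $0\in\R^{d}$ with $F_{0}(0)=0$. Suppose that $A=DF_{0}(0)$ is hyperbolic and that the linearization at $0$ is controllable. If $M$ is a sufficiently small ball around $0$, then for all sufficiently small $U$ the system on $M$ has a hyperbolic control set with $x_{0}=0$.
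\end{proposition}

\begin{proof}
Write the system as $\dot{x}=Ax+R(x,\omega)$, and let $\Gamma$ be the Green operator of $\dot{x}-Ax$ on bounded functions. For small $M$ and then small $U$, the map $x\mapsto\Gamma R(x,\omega)$ is a contraction on the continuous functions $\R\rightarrow\overline{M}$, and its values are functions into $\frac{1}{2}\overline{M}$. So each $\omega$ has exactly one complete trajectory in $M$, and its initial point $\sigma(\omega)$ depends continuously on $\omega$. Roughness of exponential dichotomies \cite{Cop78} gives (H3). The Kalman condition gives (H1) on $M$ and local controllability at $0$. Hence $0$ lies in the interior of a control set $D$, for which (C1) and (C2) hold.

The points of $\inn D$ lie on periodic trajectories, so $\overline{D}\subset\sigma(\U)$. Conversely, every control is a limit of periodic controls that vanish on long intervals. Their trajectories meet $\inn D$ and therefore lie in $D$. Thus $\overline{D}=\sigma(\U)$, which gives (H2).
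\end{proof}

\subsection{The inverted pendulum}

Consider
\[
\dot{x}_{1}=x_{2},\qquad\dot{x}_{2}=\sin x_{1}-cx_{2}+\omega(t),\qquad c\geq0,
\]
with $M$ and $U$ as in Proposition \ref{exist}. The origin is a saddle, so $k=1$. The algebra $\mathcal{L}$ contains $F_{1}=\partial_{2}$ and $[F_{1},F_{0}]=\partial_{1}-c\partial_{2}$. Hence it also contains
\[
Z=-\ad_{\partial_{1}}^{2}F_{0}=\sin x_{1}\,\partial_{2},\qquad Y=F_{0}-Z=x_{2}\partial_{1}-cx_{2}\partial_{2}.
\]
The linear parts of $Y$ and $Z$ have no common invariant line, so the system is primitive by Remark \ref{maximal}. The field $\ad_{Y}^{n}Z$ is a polynomial in $x_{2}$ with leading term $x_{2}^{n}\sin^{(n)}(x_{1})\,\partial_{2}$, so $\dim\mathcal{L}=\infty$. By Theorem \ref{analytic}, the pendulum is a factor of every analytic system that has the same pressure on a hyperbolic control set.

\subsection{The moving averages are needed}

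For $\alpha\in[0,1]$ consider
\[
\dot{x}_{1}=x_{2},\qquad\dot{x}_{2}=-2x_{1}+2x_{2}+\alpha x_{2}^{3}+\omega(t).
\]
The sets $M$ and $U$ in Proposition \ref{exist} can be chosen independently of $\alpha$. As in the final example of \cite{CCS20}, the linear part has eigenvalues $1\pm i$, so $k=2$. By Liouville's formula, $\lambda(\omega)$ is the mean of $2+3\alpha x_{2}^{2}$ along the periodic trajectory. Thus $\lambda\geq2$, with equality for constant controls. Theorem \ref{formula} gives
\[
P(f)=2+\min_{u\in U}f(u)\quad\text{for all }f\in C(U,\R)\text{ and all }\alpha\in[0,1],
\]
exactly as in (\ref{linear}). The systems are pairwise inequivalent, because $\ad_{F_{1}}^{3}F_{0}=6\alpha F_{1}$.

For $\alpha>0$, condition (J) holds everywhere. Indeed, $\mathcal{L}$ contains $\ad_{F_{1}}^{2}F_{0}=6\alpha x_{2}\partial_{2}$. The four monomials of $F_{0}$ are eigenvectors of $\ad(x_{2}\partial_{2})$ with distinct eigenvalues, so each lies in $\mathcal{L}$. Hence $\mathcal{L}$ contains all constant and linear fields, as well as $x_{2}^{3}\partial_{2}$ and $[x_{2}^{3}\partial_{2},x_{2}\partial_{1}]=x_{2}^{3}\partial_{1}$. The images of the last two fields under orientation-preserving linear maps lie in $\mathcal{L}$ and span the homogeneous cubic fields. Brackets with constant fields give the quadratic ones.

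By Theorem \ref{smooth} and Remark \ref{direct}, each system with $\alpha>0$ is therefore determined by its pressure on $C(U^{4},\R)$, although its pressure on $C(U,\R)$ is that of a linear system. In particular, $C(U^{4},\R)$ cannot be replaced by $C(U,\R)$ in Theorems \ref{smooth}(i) and \ref{analytic}.

\end{document}
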